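# Sharp Simultaneous Conditioning of Quasi-Newton Updates with One or Several Secant Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a single positive definite update, satisfying $p$ consistent secant equations, that is well conditioned relative to the previous matrix in many senses at once. The measures allowed are all convex symmetric functions of the logarithms of the eigenvalues that are unchanged by scaling and by inversion. They include the logarithm of the condition number in every unitarily invariant norm. We give an update that is within a factor $2p/(p+1)$ of optimal, on a logarithmic scale, for all these measures, and we prove that no smaller factor is valid in all dimensions. For $p=1$ it is exactly optimal and belongs to the family of Hu and Storey. If the spectral condition number must be exactly minimal, the best factor is $p$. If its logarithm may exceed the minimum by a fraction $\varepsilon$, the best factor valid for all $p$ is $1/(2\sqrt\varepsilon)+O(1)$ as $\varepsilon\to0$. A factorization and a linearly convergent algorithm for computing the first update are also given.

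**Keywords.** Unconstrained optimization, quasi-Newton updates, multiple secant equations, optimal conditioning, majorization.

**AMS subject classifications:** 65K10, 90C53, 15A42, 15A83.

## 1. Introduction

A quasi-Newton method for the problem

$$\min_{x\in\mathbb R^n}f(x)$$

keeps a positive definite approximation $H$ to the inverse Hessian and searches along $-H\nabla f(x)$. After a step $\delta$ that changes the gradient by $\gamma$, with $\delta^T\gamma>0$, it replaces $H$ by a positive definite $H^+$ for which $H^+\gamma=\delta$. The best known choices lie in the self-scaling Broyden family

$$H_B^+(\phi,\xi)=\xi\left(H-\frac{H\gamma\gamma^TH}{\gamma^TH\gamma}+\phi\,\gamma^TH\gamma\,vv^T\right)+\frac{\delta\delta^T}{\delta^T\gamma},\qquad v=\frac{\delta}{\delta^T\gamma}-\frac{H\gamma}{\gamma^TH\gamma}.$$

If $H=ZZ^T$, the change made by an update is described by $A=Z^{-1}H^+Z^{-T}$.

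Davidon (1975) and Oren and Spedicato (1976) chose parameters so as to make the spectral condition number $K(A)$ small. Hu and Storey (1991, Theorem 3.1) minimized $K(A)$ over all positive definite updates. Put

$$b=\frac{\gamma^TH\gamma}{\delta^T\gamma},\qquad h=\frac{\delta^TH^{-1}\delta}{\delta^T\gamma},\qquad \xi_\pm=h\left(1\pm\sqrt{1-\frac1{bh}}\right).$$

They proved that the minimum is $\xi_+/\xi_-$. At a solution two eigenvalues of $A$ are $\xi_\pm$, and the other $n-2$ may lie anywhere in $[\xi_-,\xi_+]$. When these all equal $\xi$ and $bh>1$, the update is $H_B^+(\phi,\xi)$ with $\phi=(h/\xi-1)/(bh-1)$.

More generally one may impose $p$ secant equations $H^+\Gamma=\Delta$, where $\Gamma,\Delta\in\mathbb R^{n\times p}$ have rank $p$ and $1\le p<n$. They have a symmetric positive definite solution exactly when $\Gamma^T\Delta$ is symmetric positive definite (Schnabel, 1983), and we assume this throughout. It holds for strictly convex quadratics, and in block methods where $\Gamma$ is the product of a positive definite Hessian and $\Delta$ (Gao and Goldfarb, 2018). With $Y=Z^T\Gamma$ and $S=Z^{-1}\Delta$, we identify the updates with the members of

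$$\mathcal A=\{A:\ A=A^T>0,\ AY=S\},$$

and we write $K^*=\min_{\mathcal A}K$. In a suitable orthonormal basis the constraint prescribes $p$ columns of $A$. The completion theorem of Elsner, He and Mehrmann (1994) therefore gives $K^*$, and all updates attaining it, for every $p$.

The number $K$ depends on only two eigenvalues. Dennis and Wolkowicz (1993) and Wolkowicz (1994) minimized particular measures that depend on all of them, such as $\omega(A)=\operatorname{tr}A/(n\det(A)^{1/n})$. In this paper we ask how well one update can do for a whole class of measures.

By a *measure* we mean a function $\Phi(A)=\varphi(\log\lambda_1(A),\dots,\log\lambda_n(A))$, with $\varphi:\mathbb R^n\to\mathbb R$ convex and permutation invariant, such that

$$\Phi(cA)=\Phi(A)=\Phi(A^{-1})\qquad(c>0).$$

Thus a measure ignores the scale of $H$ and treats Hessian and inverse Hessian approximations alike. Every unitarily invariant norm gives two examples,

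$$\log\big(\|A\|\,\|A^{-1}\|\big)\qquad\text{and}\qquad\big\|\log\big(A/\det(A)^{1/n}\big)\big\|.$$

Convexity of the first follows from Hölder's inequality for symmetric gauge functions. The function $\omega$ is covered only in the symmetrized form $\log(\omega(A)\omega(A^{-1}))$.

For $\beta\ge1$ we call $A\in\mathcal A$ *$\beta$-optimal* if

$$\Phi(A^{1/\beta})\le\Phi(A')\quad\text{for every measure }\Phi\text{ and every }A'\in\mathcal A. \tag{1.1}$$

For positively homogeneous $\varphi$ this says that $\Phi(A)\le\beta\min_{\mathcal A}\Phi$. Since $\varphi$ is convex and even, (1.1) remains true when $\beta$ is increased. We establish the following.

1. There is always a $2p/(p+1)$-optimal update with $K\le(K^*)^{4/3}$. No smaller factor is valid for all $n$, even with no restriction on $K$.
2. If $K=K^*$ is required, the best factor valid for all $n$ is $p$. Thus the entire solution set of the spectral problem can be far from optimal in the sense of (1.1).
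3. If $K\le(K^*)^{1+\varepsilon}$ is required, with $\varepsilon>0$, the best factor valid for all $n$ and $p$ lies between $\rho$ and $\rho+6$, where

$$\rho=\frac1{2\sqrt{\varepsilon(1+\varepsilon)}}. \tag{1.2}$$

For $p=1$ it follows that exactly one member of the family of Hu and Storey minimizes every measure. That case can also be deduced quickly from their theorem, and the main work is for $p\ge2$.

Our first update is a Riemannian projection of the kind studied by Porta and Recht (1994). Conde and Larotonda (2010, Remark 3.17) compare such nearest point problems with linear problems in the tangent space, and we use their idea in Lemma 2.2. For common minimizers of all unitarily invariant norms in matrix nearness problems, see Noferini and Poloni (2026).

## 2. Preliminary Results

Standard facts about majorization, interlacing and singular values will be used freely; see Bhatia (1997, Chapters II–IV). For a symmetric matrix $R$ of order $n$, let $\lambda_1(R)\ge\dots\ge\lambda_n(R)$ be its eigenvalues and let $R^\circ=R-(\operatorname{tr}R/n)I$. We write $R\le R'$ if $R'-R$ is positive semidefinite, and $R\prec R'$ if the eigenvalues of $R$ are majorized by those of $R'$. The sum of the $k$ largest singular values, padded with zeros if necessary, is denoted by $\|\cdot\|_{(k)}$. A *completion* of $R$ is a symmetric matrix with the same first $p$ columns as $R$.

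For $1\le k<n$ define

$$a_k(R)=\sum_{i=1}^k\lambda_i(R^\circ),\qquad \sigma_k(R)=a_k(R)+a_k(-R)=\sum_{i=1}^k\big(\lambda_i(R)-\lambda_{n+1-i}(R)\big).$$

Then $0\le a_k\le\sigma_k$ and $\sigma_1(\log A)=\log K(A)$. By Ky Fan's maximum principle, $a_k$ is subadditive and $\sigma_k$ is a seminorm. If $R\prec R'$, then $a_k(\pm R)\le a_k(\pm R')$. The terms of the last sum decrease with $i$ and change sign under $i\mapsto n+1-i$. Hence

$$\sigma_k=\sigma_{n-k},\qquad \sigma_j\le\sigma_k\ \ (j\le k\le n/2),\qquad \sigma_k/k\le\sigma_j/j\ \ (j\le k). \tag{2.1}$$

**Lemma 2.1**

Let $A\in\mathcal A$. If $2a_k(\log A)\le\beta\,\sigma_k(\log A')$ for all $1\le k<n$ and all $A'\in\mathcal A$, then $A$ is $\beta$-optimal.

**Proof**

Put $r_i=\lambda_i((\log A)^\circ)$, $r_i'=\lambda_i(\log A')$ and $z_i=(r'_i-r'_{n+1-i})/2$. The $z_i$ decrease and sum to zero, so the hypothesis says that $r/\beta$ is majorized by $z$. Hence $\Phi(A^{1/\beta})=\varphi(r/\beta)\le\varphi(z)$. As $z$ is the mean of $r'$ and a permutation of $-r'$, we have $\varphi(z)\le\varphi(r')=\Phi(A')$. $\square$

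An orthonormal basis is *adapted* to $A\in\mathcal A$ if its first $p$ vectors span the range of $A^{1/2}Y$. In such a basis we write

$$L=\log A=\begin{pmatrix}B&C^T\\C&D\end{pmatrix},\qquad B\in\mathbb R^{p\times p},\qquad \mu=\frac{\operatorname{tr}B}{p}. \tag{2.2}$$

Let $\mathcal X$ be the space of symmetric matrices whose first $p$ columns vanish.

**Lemma 2.2**

In a basis adapted to $A$, we have $\mathcal A=\{A^{1/2}e^XA^{1/2}:X\in\mathcal X\}$. If $A'=A^{1/2}e^XA^{1/2}$ with $X\in\mathcal X$, then the completion $L+X$ of $L$ satisfies $L+X\prec\log A'$.

**Proof**

Every positive definite $A'$ equals $A^{1/2}e^XA^{1/2}$ for a unique symmetric $X$. The equation $A'Y=AY$ holds iff $e^X$ fixes the range of $A^{1/2}Y$ pointwise, that is, iff $X\in\mathcal X$.

The majorization is the logarithm of the following form of the Golden–Thompson inequality (Ando and Hiai, 1994; Bhatia, 1997, Section IX.3). For symmetric $L$ and $X$, the product of the $k$ largest eigenvalues of $e^{L+X}$ is at most the corresponding product for $e^{L/2}e^Xe^{L/2}$, with equality when $k=n$. $\square$

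We next show that one simple completion competes with all the others.

**Lemma 2.3**

Let $R=\begin{pmatrix}B&C^T\\C&D\end{pmatrix}$ be symmetric, with $B$ of order $p$. Put $R_t=\begin{pmatrix}B&C^T\\C&tI\end{pmatrix}$ and $\mu=\operatorname{tr}B/p$. Then

$$a_k(R_\mu)\le\frac p{p+1}\,\sigma_k(R)\quad(1\le k<n),\qquad \sigma_1(R_\mu)\le\frac43\,\sigma_1(R).$$

**Proof**

Define linear maps on the symmetric matrices by

$$E(R)=\operatorname{diag}\Big(\frac{\operatorname{tr}B}{p}I,\ D\Big),\qquad F(R)=\frac{(p+1)E(R)-R}{p}.$$

Both fix $I$ and preserve the trace. For conformally partitioned vectors $u$ and $w$, the Cauchy–Schwarz inequality gives

$$(u^Tw)^2\le(p+1)\left(\frac{\|u_1\|^2\|w_1\|^2}{p}+(u_2^Tw_2)^2\right)=(p+1)\,u^TE(ww^T)u.$$

Thus $F(ww^T)\ge0$. (This is an instance of the inequality of Pimsner and Popa (1986) for conditional expectations.)

Let $u^{(i)}$ and $w^{(j)}$ be orthonormal eigenbases of $F(R)$ and $R$ respectively. The numbers $u^{(i)T}F(w^{(j)}w^{(j)T})u^{(i)}$ form a doubly stochastic matrix that maps the eigenvalues of $R$ to those of $F(R)$. Therefore $F(R)\prec R$. Since

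$$R_\mu-\mu I=R-E(R)=\frac p{p+1}\big(R-F(R)\big),$$

subadditivity gives $a_k(R_\mu)\le\frac p{p+1}(a_k(R)+a_k(-R))$. This is the first inequality.

The second is trivial if $\sigma_1(R)=0$. Otherwise, shift and scale $R$ so that its extreme eigenvalues are $0$ and $1$. Then $R_0\le R\le I$, and $R^2\le R$ gives $C^TC\le B-B^2$. The Schur complement of the trailing block of $R_0+\frac13I$ is

$$B+\tfrac13I-3C^TC\ \ge\ 3\big(B-\tfrac13I\big)^2\ \ge\ 0.$$

Hence $R_0\ge-\frac13I$ and $\sigma_1(R_0)\le4/3$. The same argument for $I-R$ gives $\sigma_1(R_1)\le4/3$. Finally, $\sigma_1(R_t)$ is convex in $t$ and $0\le\mu\le1$. $\square$

Two of our updates are defined by minimization. For smooth $\psi$ we shall use the formula

$$\frac d{ds}\operatorname{tr}\psi\big(\log(A^{1/2}e^{sX}A^{1/2})\big)\Big|_{s=0}=\operatorname{tr}\big(\psi'(L)A^{-1}A^{1/2}XA^{1/2}\big)=\operatorname{tr}\big(\psi'(L)X\big). \tag{2.3}$$

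All members of $\mathcal A$ have the same Rayleigh quotient at a column of $Y$. The sets $\{A\in\mathcal A:K(A)\le c\}$ are therefore compact, and in particular $K^*$ is attained.

**Lemma 2.4**

The measure $\Theta(A)=\frac12\|(\log A)^\circ\|_F^2$ has a unique minimizer $A_G$ on $\mathcal A$. It is the only member of $\mathcal A$ for which $D=\mu I$ in (2.2).

**Proof**

A bound on $\Theta$ bounds $K$, so a minimizer exists. By (2.3) it satisfies $\operatorname{tr}(L^\circ X)=0$ for all $X\in\mathcal X$. This means that $D=(\operatorname{tr}L/n)I$, which is equivalent to $D=\mu I$.

Conversely, suppose that $A$ has this property, and let $A'=A^{1/2}e^XA^{1/2}$ with $0\ne X\in\mathcal X$. Then $X^\circ\neq0$, and Lemma 2.2 gives

$$\Theta(A')\ge\tfrac12\|(L+X)^\circ\|_F^2=\Theta(A)+\tfrac12\|X^\circ\|_F^2>\Theta(A).\qquad\square$$

**Lemma 2.5**

Let $0<\theta<1$ and $\psi(t)=-\theta\log(t-m)-(1-\theta)\log(M-t)$. Suppose that the set $\{A\in\mathcal A:mI<\log A<MI\}$ is not empty. Then $\operatorname{tr}\psi(\log A)$ has a unique minimizer on this set, and at the minimizer

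$$D=\big((1-\theta)m+\theta M\big)I+C\chi(B)C^T,\qquad \chi(t)=\frac{1-\theta}{t-m}-\frac\theta{M-t}. \tag{2.4}$$

**Proof**

A minimizer exists because $\psi$ tends to $+\infty$ at $m$ and at $M$. By (2.3), the trailing block of $\psi'(L)$ vanishes there. For any other $A'=A^{1/2}e^XA^{1/2}$ in the set, Lemma 2.2 and strict convexity give

$$\operatorname{tr}\psi(\log A')\ge\operatorname{tr}\psi(L+X)>\operatorname{tr}\psi(L),$$

which proves uniqueness.

The trailing blocks of $(L-mI)^{-1}$ and $(MI-L)^{-1}$ are inverses of Schur complements. The stationarity condition therefore reads

$$\theta\big(D-mI-C(B-mI)^{-1}C^T\big)^{-1}=(1-\theta)\big(MI-D-C(MI-B)^{-1}C^T\big)^{-1}.$$

Inverting both sides and solving for $D$ gives (2.4). $\square$

## 3. A Family of Simultaneously Well Conditioned Updates

Besides $A_G$, we use updates $A_\varepsilon$, $\varepsilon\ge0$, that keep $K$ close to $K^*$. Fix $A_*\in\mathcal A$ with $K(A_*)=K^*$, and let $\xi_-\le\xi_+$ be its extreme eigenvalues. For $p=1$ these are the numbers of Section 1. Put

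$$m_*=\log\xi_-,\qquad M_*=\log\xi_+,\qquad \ell=M_*-m_*=\log K^*.$$

If $\ell=0$, set $A_\varepsilon=A_*$ for all $\varepsilon\geq 0$. Now suppose that $\ell>0$.

With $\dagger$ denoting the pseudoinverse, let

$$A(\xi)=\xi I+(S-\xi Y)\big[Y^T(S-\xi Y)\big]^\dagger(S-\xi Y)^T,\qquad A_0=\frac{\sqrt{\xi_+}\,A(\xi_-)+\sqrt{\xi_-}\,A(\xi_+)}{\sqrt{\xi_+}+\sqrt{\xi_-}}. \tag{3.1}$$

The matrices $A(\xi_\pm)$ are the extremal extensions of Krein (1947). For $p=1$ they are the sized symmetric rank one updates studied by Wolkowicz (1994).

For $\varepsilon>0$, put

$$\tau=\frac1{2p}\log\frac{\det S^TS}{\det Y^TY}.$$

For any $A'\in\mathcal A$, the quotient here is the determinant of the compression of $(A')^2$ to the range of $Y$. By interlacing,

$$\frac1p\sum_{i=1}^p\lambda_{n+1-i}(\log A')\le\tau\le\frac1p\sum_{i=1}^p\lambda_i(\log A'). \tag{3.2}$$

In particular $m_*\le\tau\le M_*$. Set

$$\theta=\frac{\tau-m_*+\varepsilon\ell}{(1+2\varepsilon)\ell},\qquad m=m_*-\varepsilon(1-\theta)\ell,\qquad M=M_*+\varepsilon\theta\ell. \tag{3.3}$$

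Then $0<\theta<1$, $M-m=(1+\varepsilon)\ell$ and $(1-\theta)m+\theta M=\tau$. The set in Lemma 2.5 contains $A_*$, and we define $A_\varepsilon$ to be the minimizer given by that lemma.

We can now state the main theorem. Its sharpness is proved in Section 4.

**Theorem 3.1**

Let $1\le p<n$, and let $H$ and $\Gamma^T\Delta$ be symmetric positive definite.

(a) $A_G$ is $\dfrac{2p}{p+1}$-optimal, and $K(A_G)\le(K^*)^{4/3}$.

(b) $A_0$ belongs to $\mathcal A$ and is $p$-optimal, and $K(A_0)=K^*$.

(c) For $\varepsilon>0$, $A_\varepsilon$ is $(\rho+6)$-optimal, with $\rho$ given by (1.2), and $K(A_\varepsilon)\le(K^*)^{1+\varepsilon}$.

For each of these matrices $A$, the update $H^+=ZAZ^T$ satisfies $\operatorname{rank}(H^+-\xi H)\le2p$ for some $\xi>0$.

**Proof**

If $\ell=0$, all these matrices equal $A_*$. This is a multiple of $I$ and is $1$-optimal by Lemma 2.1. We therefore assume that $\ell>0$.

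(a) Use a basis adapted to $A_G$, and let $A'\in\mathcal A$. By Lemma 2.2, $L=\log A_G$ has a completion $R\prec\log A'$. By Lemma 2.4, $L=R_\mu$. Lemma 2.3 then gives

$$2a_k(L)\le\frac{2p}{p+1}\,\sigma_k(\log A'),\qquad \log K(A_G)\le\frac43\log K(A').$$

Apply Lemma 2.1 to the first inequality, and take $A'=A_*$ in the second.

(b) If $N\ge0$, then $NY(Y^TNY)^\dagger Y^TN=N^{1/2}\Pi N^{1/2}$, where $\Pi$ is the orthogonal projector onto the range of $N^{1/2}Y$. This matrix has rank at most $p$, lies between $0$ and $N$, and maps $Y$ to $NY$. Taking $N=A_*-\xi_-I$ and $N=\xi_+I-A_*$, we obtain

$$A(\xi_\pm)Y=S,\qquad \xi_-I\le A(\xi_-)\le A_*\le A(\xi_+)\le\xi_+I.$$

Hence $A_0\in\mathcal A$ and $K(A_0)=K^*$.

By (3.1), $A_0-\sqrt{\xi_-\xi_+}\,I$ is a difference of two positive semidefinite matrices, each of rank at most $p$. So among the numbers

$$r_i=\lambda_i(\log A_0)-\tfrac12(m_*+M_*)\in[-\ell/2,\ell/2]$$

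at most $p$ are positive and at most $p$ are negative. Let $\bar r$ be their mean, and write $t_+=\max\{t,0\}$. Then

$$a_k(\log A_0)\le\sum_i(r_i-\bar r)_+=\sum_i(\bar r-r_i)_+\le\frac{p\ell}2,$$

where we use the first sum if $\bar r\ge0$ and the second otherwise. By (2.1), $\sigma_k(\log A')\ge\sigma_1(\log A')\ge\ell$ for every $A'\in\mathcal A$. Lemma 2.1 now applies with $\beta=p$.

(c) The bound on $K$ follows from $M-m=(1+\varepsilon)\ell$. Use a basis adapted to $A_\varepsilon$, and partition $L=\log A_\varepsilon$ as in (2.2). By Lemma 2.2 with $A'=A_*$, there is a completion $R_*$ of $L$ with spectrum in $[m_*,M_*]$. From the leading blocks of $R_*$ and of $(R_*-m_*I)(M_*I-R_*)\ge0$ we obtain

$$m_*I\le B\le M_*I,\qquad C^TC\le(B-m_*I)(M_*I-B). \tag{3.4}$$

Now let $A'\in\mathcal A$ be arbitrary, put $s_k=\sigma_k(\log A')$, and let $R\prec\log A'$ be a completion of $L$. By (2.4),

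$$L=R_\mu+X_1+X_2,\qquad X_1=\operatorname{diag}\big(0,(\tau-\mu)I\big),\qquad X_2=\operatorname{diag}\big(0,C\chi(B)C^T\big).$$

We shall prove that

$$\sigma_k(X_1)\le s_k,\qquad \sigma_k(X_2)\le(1+\rho/2)s_k. \tag{3.5}$$

Together with Lemma 2.3, this gives $2a_k(L)\le(\rho+6)s_k$, and (c) follows from Lemma 2.1. By (2.1), it is enough to consider $k\le n/2$.

Let $j\le p$. Since $B$ is a principal submatrix of $R\prec\log A'$, the mean of any $j$ eigenvalues of $B$ lies between the mean of the $j$ smallest and the mean of the $j$ largest eigenvalues of $\log A'$. By (3.2), so does $\tau$. Therefore

$$\Big|\sum_{i\in\mathcal I}\big(\tau-\lambda_i(B)\big)\Big|\le s_j\qquad\text{whenever }|\mathcal I|=j. \tag{3.6}$$

Taking $j=p$ and using (2.1), we get $\sigma_k(X_1)\le\min\{k,p\}\,s_p/p\le s_k$.

For $X_2$ we may assume that $\theta\ge\frac12$. Indeed, the relations used below are preserved if we change the signs of $L$, $R$ and $\tau$ and replace $(m,m_*,M_*,M,\theta)$ by $(-M,-M_*,-m_*,-m,1-\theta)$. When $\theta\ge\frac12$ we have $\theta m+(1-\theta)M\le\tau$. Thus, for $m<t<M$,

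$$-\frac\theta{M-t}\ \le\ \chi(t)=\frac{\theta m+(1-\theta)M-t}{(t-m)(M-t)}\ \le\ \frac{(\tau-t)_+}{(t-m)(M-t)}.$$

It follows that

$$-GC^T\le C\chi(B)C^T\le J(\tau I-B)_+J^T, \tag{3.7}$$

where $G=\theta C(MI-B)^{-1}$ and $J=C[(B-mI)(MI-B)]^{-1/2}$. By (3.4), $\|J\|_2\le1$. For $m_*\le t\le M_*$, (3.3) gives

$$M-t=\varepsilon\theta(t-m_*)+(1+\varepsilon\theta)(M_*-t)\ge2\sqrt{\varepsilon\theta(1+\varepsilon\theta)(t-m_*)(M_*-t)}.$$

Hence, again by (3.4),

$$\|G\|_2^2\le\frac{\theta}{4\varepsilon(1+\varepsilon\theta)}\le\rho^2.$$

From (3.7) we conclude that

$$\sigma_k(X_2)\le\|(\tau I-B)_+\|_{(k)}+\rho\,\|C\|_{(k)}.$$

The first term is at most $s_k$, by (3.6) and (2.1). For the second we use a known spread inequality (Massey, Stojanoff and Zárate, 2021), whose proof is short. With $U=\operatorname{diag}(I_p,-I)$,

$$2\|C\|_{(k)}=\sigma_k\begin{pmatrix}0&C^T\\C&0\end{pmatrix}=\sigma_k\Big(\frac{R-URU}2\Big)\le\sigma_k(R)\le s_k.$$

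This proves (3.5).

It remains to check the ranks. For $A_0$ the bound was seen in (b). In adapted bases, $\log A_G-\mu I$ and $\log A_\varepsilon-\tau I$ annihilate every vector $(0,u^T)^T$ with $C^Tu=0$. These vectors form a space of dimension at least $n-2p$, so we may take $\xi=e^\mu$ and $\xi=e^\tau$ respectively. $\square$

**Corollary 3.1**

If $p=1$, exactly one update minimizes every measure, namely

$$H^+=H_B^+\left(\frac1{1+\sqrt{bh}},\ \sqrt{\frac hb}\right). \tag{3.8}$$

In particular, it minimizes $\|A\|\,\|A^{-1}\|$ over $\mathcal A$ for every unitarily invariant norm.

**Proof**

By Theorem 3.1(a), $A_G$ minimizes every measure. No other update does so, because $A_G$ is the unique minimizer of $\Theta$.

If $bh=1$, then (3.8) is a multiple of $H$ and the result is immediate. Otherwise (3.8) is the solution of Hu and Storey whose free eigenvalues all equal $\sqrt{h/b}=\sqrt{\xi_-\xi_+}$. For this update $2a_k(\log A)=\ell$ for every $k$, so it is $1$-optimal by Lemma 2.1. $\square$

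**Note 3.1** The formula (3.8) is not new, since it lies in the class of Oren and Spedicato (1976). The corollary singles it out among all the updates that minimize $K$.

## 4. Sharpness of the Bounds

For $0\le\varepsilon\le\infty$, let $\beta_p(\varepsilon)$ be the infimum of the numbers $\beta\ge1$ with the following property: every problem with $p$ secant equations, in every dimension $n>p$, has a $\beta$-optimal update with $K\le(K^*)^{1+\varepsilon}$. When $\varepsilon=\infty$, no restriction is placed on $K$.

The lower bounds come from problems in which $A$ is close to $I$. Put $\nu_j(R)=\|R^\circ\|_{(j)}$. Both $\nu_j(\log A)$ and $\sigma_k(\log A)$ are positively homogeneous measures.

**Lemma 4.1**

Let $\beta>\beta_p(\varepsilon)$, and let $R^0$ be symmetric of order $n>p$. Then $R^0$ has a completion $R$ such that, for every completion $R'$ and all $j$ and $k$,

$$\nu_j(R)\le\beta\nu_j(R'),\qquad \sigma_k(R)\le\beta\sigma_k(R'), \tag{4.1}$$

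and, if $\varepsilon<\infty$,

$$\sigma_1(R)\le(1+\varepsilon)\sigma_1(R'). \tag{4.2}$$

**Proof**

Take $H=Z=I$, $\Gamma=(e_1,\dots,e_p)$ and $\Delta=(I+sR^0)\Gamma$, with $s>0$ small. The updates are the positive definite matrices $I+sR'$, where $R'$ is a completion of $R^0$. Choose a $\beta$-optimal update $I+sR(s)$ that satisfies the restriction on $K$.

The logarithm of its condition number is at most $\beta\log K(I+sR^0)=O(s)$, and its first diagonal entry is $1+O(s)$. All its eigenvalues are therefore $1+O(s)$, so $R(s)$ is bounded. Let $R$ be the limit of $R(s)$ along some sequence $s\to0$. Along this sequence $s^{-1}\log(I+sR(s))\to R$, and also $s^{-1}\log(I+sR')\to R'$. Dividing the defining inequalities by $s$ and passing to the limit gives (4.1) and (4.2). $\square$

**Theorem 4.1**

(a) $\beta_p(\varepsilon)=2p/(p+1)$ for $1/3\le\varepsilon\le\infty$.

(b) $\beta_p(0)=p$.

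(c) For $0<\varepsilon<\infty$,

$$\rho\le\liminf_{p\to\infty}\beta_p(\varepsilon)\le\sup_p\beta_p(\varepsilon)\le\rho+6.$$

Moreover, for $0<\varepsilon\le1/3$ and every $p$,

$$\tfrac1{30}\min\{p,\varepsilon^{-1/2}\}\le\beta_p(\varepsilon)\le4\min\{p,\varepsilon^{-1/2}\}.$$

**Proof**

The upper bounds follow from Theorem 3.1, since $\rho+6\le4\varepsilon^{-1/2}$ when $\varepsilon\le1/3$. The lower bounds for $p=1$ are trivial, so let $p\ge2$. In each part we take $\beta>\beta_p(\varepsilon)$, specify $R^0$, and let $R$ be given by Lemma 4.1.

(a) Let $n\ge2p$, and let $\Pi$ be the projector onto the first $p+1$ coordinates. Put

$$w=\frac{\sqrt p\,e_1+e_{p+1}}{\sqrt{p+1}},\qquad R^0=ww^T,\qquad W=(p+1)ww^T-\Pi.$$

The trailing block of $W$ of order $n-p$ is zero, so $\operatorname{tr}(WR)=\operatorname{tr}(WR^0)=p$. The nonzero eigenvalues of $W$ are $p$, once, and $-1$, repeated $p$ times. In particular $\operatorname{tr}W=0$, and von Neumann's trace inequality gives

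$$p=\operatorname{tr}(WR^\circ)\le(p-1)\nu_1(R)+\nu_{p+1}(R).$$

We now compare $R$ with two completions. First, $\nu_{p+1}(R^0)=1+(p-1)/n$. Second, let

$$R'=ww^T+t(I-\Pi),\qquad t=\frac{n-2}{2(n-p-1)}\in[0,1].$$

Its extreme eigenvalues are $0$ and $1$ and its trace is $n/2$, so $\nu_1(R')=1/2$. By (4.1),

$$p\le\beta\left(\frac{p+1}2+\frac{p-1}n\right).$$

Letting $n\to\infty$ gives $\beta\ge2p/(p+1)$.

(b) Let $n=2p$, and let $\alpha,c>0$ satisfy $\alpha^2+c^2=1$. Put

$$B=\operatorname{diag}(\alpha,\dots,\alpha,-\alpha),\qquad R^0=\begin{pmatrix}B&cI\\cI&-B\end{pmatrix}.$$

Since $(R^0)^2=I$, (4.2) shows that the extreme eigenvalues $m\le M$ of $R$ satisfy $M-m\le2$. The leading block of $(R-mI)(MI-R)\ge0$ is $(m+M)B-(1+mM)I$. Hence

$$1+\alpha|m+M|\le-mM\le\tfrac14(M-m)^2\le1,$$

which forces $M=1$ and $m=-1$.

For $i\le p$ we have $\|Re_i\|=1=\|R\|_2$, so $R^2e_i=e_i$. For either sign, the $p$ vectors $(I\pm R)e_i$ are therefore eigenvectors with eigenvalue $\pm1$. They are independent because $c\ne0$. Thus $\sigma_p(R)=2p$.

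The completion $R'$ with trailing block $\alpha I$ has $\sigma_p(R')\le2\alpha+2pc$, as we see by separating its diagonal and off-diagonal parts. By (4.1), $\beta\ge p/(\alpha+pc)$. Letting $c\to0$ gives $\beta\ge p$.

(c) Let $1\le k\le p-1$, $n=p+k+1$ and $c=\sqrt{\varepsilon/(1+\varepsilon)}$. Put

$$R^0=\operatorname{diag}\left(-1,\ 0_{p-1-k},\ \begin{pmatrix}0&cI_k\\cI_k&0\end{pmatrix},\ 1\right).$$

The completion with trailing block $\operatorname{diag}((c^2-1)I_k,0)$ has extreme eigenvalues $-1$ and $c^2$. Since $-1$ is an eigenvalue of $R$, (4.2) gives

$$\lambda_1(R)\le(1+\varepsilon)(1+c^2)-1=2\varepsilon.$$

The matrix $R$ has a principal submatrix $\begin{pmatrix}0&cI_k\\cI_k&D'\end{pmatrix}$, which is also at most $2\varepsilon I$. Taking a Schur complement, we get

$$D'\le(2\varepsilon-d)I,\qquad d=\frac{c^2}{2\varepsilon}=\frac1{2(1+\varepsilon)}.$$

The eigenvalues of $\begin{pmatrix}0&c\\c&2\varepsilon-d\end{pmatrix}$ are $2\varepsilon$ and $-d$. By monotonicity and interlacing, $R$ has $k$ eigenvalues not exceeding $-d$. It also has $p-1$ nonnegative eigenvalues, because it contains a zero principal submatrix of that order.

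With $u=-\operatorname{tr}R/n$, it follows that $\nu_k(R)\ge k(d-u)$ and $\nu_{p-1}(R)\ge(p-1)u$. On the other hand, $R^0$ has trace zero, $\nu_k(R^0)\le2+kc$ and $\nu_{p-1}(R^0)\le2+2kc$. By (4.1),

$$d\le\frac{\nu_k(R)}k+\frac{\nu_{p-1}(R)}{p-1}\le\beta\left(c+\frac2k+\frac{2+2kc}{p-1}\right).$$

Taking $k=\lfloor\sqrt p\rfloor$ gives $\liminf_p\beta_p(\varepsilon)\ge d/c=\rho$. For $\varepsilon\le1/3$, taking $k=p-1$ gives $3/8\le\beta(3\sqrt\varepsilon+8/p)$. Hence $\beta\ge\frac3{88}\min\{p,\varepsilon^{-1/2}\}$, and $3/88>1/30$. $\square$

**Note 4.1** Part (a) shows that for $p\ge2$ an update minimizing every measure need not exist. Its constant is the best one that is independent of $n$. We have not determined the best constant for each fixed $n$, nor the exact value of $\beta_p(\varepsilon)$ for $p\ge2$ and $0<\varepsilon<1/3$.

## 5. Factorization and Numerical Implementation

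Although $A_G$ is defined implicitly, it can be found from a problem of order at most $2p$. Choose an orthogonal matrix $(V,V_\perp)$ such that $V$ has $q$ columns, $p<q\le2p$, and the range of $V$ contains the ranges of $Y$ and $S$. Let $\tilde A_G$ be the update of Lemma 2.4 for the data $\tilde Y=V^TY$ and $\tilde S=V^TS$, and put $\xi=(\det\tilde A_G)^{1/q}$.

The matrix $A=V\tilde A_GV^T+\xi V_\perp V_\perp^T$ belongs to $\mathcal A$, and $(\log A)^\circ=V(\log\tilde A_G)^\circ V^T$. A basis adapted to $\tilde A_G$, mapped by $V$ and followed by the columns of $V_\perp$, is adapted to $A$. In this basis the trailing block of $(\log A)^\circ$ vanishes, so $A=A_G$ by Lemma 2.4. If $\tilde A_G=TT^T$, we therefore have

$$H^+=Z^+Z^{+T},\qquad Z^+=\big(ZVT,\ \sqrt\xi\,ZV_\perp\big).$$

The following steepest descent method computes such a factor $T$. Its step length rests on a curvature estimate of the kind used for the Karcher mean by Bini and Iannazzo (2013).

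**Algorithm**

*step 1* Let the columns of $N$ be a basis for the null space of $\tilde Y^T$. Set $T_0=\big(\tilde S(\Gamma^T\Delta)^{-1/2},\ N\big)$ and $j=0$.

*step 2* Form $L_j=(\log T_j^TT_j)^\circ$ and $\Theta_j=\frac12\|L_j\|_F^2$. Let $D_j$ be the trailing block of $L_j$ of order $q-p$.

*step 3* Set $s_j=1/(1+\sqrt{\Theta_j})$ and $T_{j+1}=T_j\operatorname{diag}(I_p,e^{-s_jD_j/2})$. Increase $j$ by one and go to step 2.

**Theorem 5.1**

Under the assumptions of Theorem 3.1, every $T_jT_j^T$ is positive definite and maps $\tilde Y$ to $\tilde S$, and $T_jT_j^T\to\tilde A_G$. With $\Theta^*=\Theta(\tilde A_G)$,

$$\Theta_{j+1}-\Theta^*\le\left(1-\frac1{2(1+\sqrt{\Theta_0})}\right)(\Theta_j-\Theta^*).$$

**Proof**

If $T_0^Tu=0$, then $u=\tilde Yz$ for some $z$ with $\tilde S^T\tilde Yz=0$, so $u=0$. Hence every $T_j$ is nonsingular. Step 3 preserves the first $p$ columns and the identity

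$$T_j^T\tilde Y=\begin{pmatrix}(\Gamma^T\Delta)^{1/2}\\0\end{pmatrix}. \tag{5.1}$$

So $A=T_jT_j^T$ maps $\tilde Y$ to $\tilde S$.

Write $T_j=A^{1/2}U$ with $U$ orthogonal. By (5.1), the columns of $U$ form a basis adapted to $A$, and in this basis $A$ is represented by $T_j^TT_j$. By Lemma 2.2 there is an $X\in\mathcal X$ with $\Theta^*\ge\frac12\|L_j+X^\circ\|_F^2$. Since $\operatorname{rank}X\le q-p\le q/2$, we have $\|X^\circ\|_F^2\ge\frac12\|X\|_F^2$. Therefore

$$\Theta^*\ge\Theta_j-\|D_j\|_F\|X\|_F+\tfrac14\|X\|_F^2\ge\Theta_j-\|D_j\|_F^2. \tag{5.2}$$

If $D_j=0$, the minimizer has been reached and the iterates remain fixed. Otherwise put

$$P=\operatorname{diag}(0,-D_j),\qquad Q(t)=e^{tP/2}T_j^TT_je^{tP/2},\qquad \eta(t)=\Theta(Q(t)).$$

Then $Q'=(PQ+QP)/2$. In an eigenbasis of $Q(t)$, the divided difference formula for the derivative of a matrix function (Bhatia, 1997, Section V.3) gives

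$$\big((\log Q)'\big)_{ik}=P_{ik}\,w_{ik}\coth w_{ik},\qquad w_{ik}=\tfrac12\log\frac{\lambda_i(Q)}{\lambda_k(Q)},$$

where $w\coth w$ is read as $1$ at $w=0$. Now $w\coth w\le1+|w|$ and $|w_{ik}|\le\sqrt{\eta(t)}$. Consequently

$$\eta'(t)=\operatorname{tr}\big((\log Q(t))^\circ P\big),\qquad \eta'(0)=-\|D_j\|_F^2,\qquad \eta''(t)\le\big(1+\sqrt{\eta(t)}\big)\|D_j\|_F^2.$$

As long as $\eta\le\eta(0)$ on $[0,t]$, we have $\eta'(t)\le-(1-t/s_j)\|D_j\|_F^2$. Thus $\eta$ decreases throughout $[0,s_j]$, and integration gives

$$\Theta_{j+1}\le\Theta_j-\tfrac12s_j\|D_j\|_F^2.$$

In particular $s_j\ge s_0$ for all $j$, and the stated rate follows from (5.2). The matrices $T_jT_j^T$ lie in a compact level set of $\Theta$, so they converge to its unique minimizer. $\square$

Each iteration needs two symmetric eigendecompositions of order at most $2p$, whatever the value of $n$. For $p=1$ no iteration is needed, because (3.8) gives the update explicitly. All the results above concern a single update. We make no claim about the performance of the resulting minimization methods, which remains to be tested.
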